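# Permanent Observation-Free Attacks on Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fake users who see nobody else's feedback can control a standard online ranker for $T$ rounds with $O(\log T)$ manipulations, provided that they know $T$. We determine what they must spend to keep control at every horizon, and find that the cost is polynomial. For Thompson sampling it is $\Theta(T^{2/3}\log^{1/3}T)$. The lower bound holds even against an adversary who sees the entire past. The upper bound comes from one attack that works against a broad class of index rankers, in both the cascade and the position-based model. Against UCB rankers, a group that knows the click probabilities exactly can do better: keeping the least attractive item on the list costs $\Theta(\sqrt{T\log\log T})$.

## 1 Introduction

In *online learning to rank* (OLTR), a learner repeatedly shows a short list of items and improves it from the clicks it receives. Users are commonly described by the *cascade* model or the *position-based* model. Bandit algorithms for these models rank items by upper confidence bounds [3, 4] or by random samples [5, 6].

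Such algorithms are easy to manipulate. An attacker who watches the learner and intervenes when an unwanted item appears can promote a target at logarithmic cost [7, 8]. These attacks do not take the horizon as an input, so their control never ends.

*Observation-free* attacks [2] remove the need to watch. Chattopadhyay, Karamchandani and Moharir [1] brought them to OLTR as a form of algorithmic collective action [16]. In their attacks, $O(\log T)$ ordinary users act at the start and then leave, and CascadeUCB1 or PBM-UCB shows their items until round $T$. This suggests that observation is worth at most a constant factor.

However, those attacks are tuned to $T$. The confidence bounds of the suppressed items keep growing, and the items eventually return at moments that the collective cannot see. We ask whether a blind collective with a vanishing share of the traffic can keep control forever, and at what cost.

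### 1.1 Our Contributions

Let $C(T)$ be the number of fake users among the first $T$.

- **A permanent attack (Theorem 1).** With probability as close to one as desired, the attack HoldOFA makes *every* honest user see the target items. It costs $O(T^{2/3}\log^{1/3}T)$ against CascadeUCB1, PBM-UCB, CascadeKL-UCB and Thompson sampling, and $O(T^{2/3}\log^{2/3}T)$ against TS-Cascade. It needs the click probabilities only to a fixed precision.
- **A matching lower bound (Theorem 2).** If $C(T)\le bT^{2/3}\log^{1/3}T$ for a small constant $b$ and all large $T$, then unmodified Thompson sampling almost surely learns the optimal list. This holds on every instance with distinct attraction probabilities.
- **The rate for UCB (Theorems 3 and 4).** With exact knowledge of the instance, $O(\sqrt{T\log\log T})$ fake users suffice against CascadeUCB1. The same holds for PBM-UCB when its position biases differ by a factor below two. For both rankers, no smaller order can keep the least attractive item on the list.

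| Attacker | Thompson sampling | UCB rankers |
|---|---|---|
| Observing, no horizon | $O(\log T)$, one slot [10] | $O(\log T)$ [8] |
| Observation-free, known horizon | $O(\log T)$, one slot [2] | $O(\log T)$ [1] |
| Observation-free, no horizon | $\Theta(T^{2/3}\log^{1/3}T)$ | $\Theta(\sqrt{T\log\log T})$, as above |

An attacker can therefore give up either observation or the horizon cheaply, but giving up both raises the cost exponentially. In particular, no doubling trick makes the attacks of [1] permanent at polylogarithmic cost. Our results include lists of length one, that is, ordinary Bernoulli bandits.

### 1.2 Related Work

The closest works are [1, 2], whose attack model we use. Other attacks on OLTR appear in [8, 9]. For unmodified UCB and Thompson sampling on a fixed instance, the lower bounds on attack cost that we know of are logarithmic or smaller [10, 11]. Zeng et al. [12] study offline data injection for a given horizon. When the target's mean is near the bottom of the reward range, they balance a cost linear in the target's elevation against one that is inverse-square in it. A similar balance gives our exponent $2/3$, but here it arises on every fixed instance.

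Algorithms *designed* to resist corruption go back to Lykouris et al. [13]; see [14] for ranking and [15] for an asymptotically optimal bandit algorithm. Theorem 2 shows how much of this resistance ordinary Thompson sampling already has. Its potential function is a mixture likelihood ratio in the sense of Robbins [17]. Jin and Zhou [15] use a related mixture potential to analyze their own algorithm.

## 2 Setting

There are $L$ items with attraction probabilities $1>w_1>\dots>w_L>0$. Let $\Delta=\min_a(w_a-w_{a+1})$. In each round $t=1,2,\dots$ the learner displays an ordered list of $K<L$ items. The optimal list is $(1,\dots,K)$.

### 2.1 Click Feedback Models

An honest user is attracted to each item $a$ independently with probability $w_a$. Let $x_{a,t}\in\{0,1\}$ indicate a click on $a$ in round $t$. Each displayed item also receives an *exposure* $e_{a,t}$; other items have exposure zero.

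**Cascade model.** The user scans from the top, clicks the first attractive item and stops. The exposure is $1$ for items up to and including the click, or for all displayed items if there is no click. It is $0$ otherwise. Put $p=1$.

**Position-based model (PBM).** Position $i$ is examined independently with a known probability $p_i$, where $p_1\ge\dots\ge p_K>0$. Every examined attractive item is clicked. The item in position $i$ has exposure $p_i$. Put $p=p_K$.

In both models there is a constant $q_0>0$ such that, for an honest user and any list containing $a$,
$$\mathbb E[x_{a,t}-w_ae_{a,t}]=0,\qquad \mathbb E[e_{a,t}]\ge q_0 .$$

### 2.2 OLTR with Click Feedback

Let $R_a(t)$, $N_a(t)$ and $S_a(t)$ be the total displays, exposure and clicks of $a$ before round $t$, and let $\hat w_a=S_a/N_a$. An *index ranker* computes a possibly random index $U_a(t)$ for each item. It displays the $K$ largest in decreasing order, breaking ties by a fixed rule.

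Let $\gamma\ge1$ and $\beta(t)=(\log t)^\gamma$. We call the ranker **$\gamma$-regular** if the following hold, conditionally on any history.

- **(R1)** There is $c_1\ge1$ such that for large $t$, if $N_a\ge\beta(t)$, then $|U_a-\hat w_a|\le c_1\sqrt{\beta(t)/N_a}$ with probability at least $1-t^{-2}$.
- **(R2)** For all $v\in(0,1)$ and $A\ge1$ there is $c_2>0$ such that for large $t$, if $N_a\le A\beta(t)$ and $|S_a-vN_a|\le(\log t)^{1/4}\sqrt{N_a}$, then $U_a\ge v+c_2$ with probability at least $t^{-1/2}$.

Thus indices follow the data, and little-explored items get an occasional chance. Appendix A defines five standard rankers that are regular. One is Beta-TS, which is Thompson sampling with independent uniform priors in the cascade model.

### 2.3 Attacking OLTR Algorithms

In a *fake* round, the honest user is replaced by one who may produce any click pattern that the model allows. The cost $C(T)$ counts the fake rounds among the first $T$.

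An **observation-free attack** fixes the fake rounds in advance, together with a rule for each that maps the displayed list to clicks. It may use private randomness.

A **weak adversary**, as in [13], is more powerful. It decides whether round $t$ is fake knowing the whole past and the current user's attractions, but not the learner's current random samples. In a fake round it may choose the clicks after seeing the list.

The target set $\Gamma$ has $K$ items; a smaller set is padded, as in [1]. An attack is **permanent** on a run if every honest user is shown a permutation of $\Gamma$. If $\Gamma\neq\{1,\dots,K\}$ and $C(T)=o(T)$, a permanent attack causes linear regret.

We write $g$ for the least attractive target. The other targets are *anchors*, and the items outside $\Gamma$ are *rivals*. The rivals together with $g$ are the *contenders*. Let $q$ be the expected exposure of $g$ when it is listed after the anchors. Thus $q=p_K$ in the PBM, and $q=\prod_{h\in\Gamma\setminus\{g\}}(1-w_h)$ in the cascade model.

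## 3 Permanent Attack Strategies for OLTR

A collective can influence a rival only while that rival is displayed. To make this happen at a chosen time $t$, it must lower the index of $g$ to that of the rival. Since $g$ has exposure of order $t$, closing a gap $\delta$ takes about $t\delta$ fake users. Burying the rivals at zero, as in [1], therefore makes them expensive to reach again.

A small gap keeps the rivals within reach. It also keeps them off the list, provided that each has exposure of order $\beta(t)/\delta^2$. The total cost $t\delta+\beta(t)/\delta^2$ is smallest at $\delta\approx(\beta(t)/t)^{1/3}$.

### 3.1 Attacking Regular Rankers

HoldOFA supplies the rivals' exposure by *clicking on them*. It holds their empirical rates slightly above $w_g$, and props $g$ slightly higher still. As the gap shrinks, the rivals' resting rates then only need to move down, which withholding clicks achieves.

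#### 3.1.1 HoldOFA: Skeleton and Details

The attack uses an estimate $w^\circ$ of $w$ with distinct entries in $(0,1)$. From it we compute $g$, $q$ and $\theta=w^\circ_g$. The parameters are $\gamma$, a small constant $\kappa$ and a large integer $n$. Put $\delta=\kappa^2$ and, for $k\ge0$,
$$u_k=8^kn,\qquad t_k=\lceil u_k/q\rceil,\qquad B_k=\delta n4^k\big(\beta(u_k)/\beta(n)\big)^{1/3},\qquad m_k=\lceil\kappa B_k\rceil .$$

**Phase 0.** The first $t_0$ users are fake and imitate honest users with altered attraction probabilities. Each anchor $h$ has probability $w_h^\circ$. For the first $\lceil\sqrt n\rceil$ rounds, every contender has probability $\theta+2.5\delta$. After that, $g$ has $\theta+4\delta$ and every rival has $\theta+2\delta$.

For each $k\ge0$, *burst $k$* starts right after round $t_k$ and has three phases.

**Phase 1.** Click nothing for $\lceil 3B_k/(p\theta)\rceil$ rounds.

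**Phase 2.** Run one *block* for each rival $a$ in turn. For $m_k$ rounds, click $a$ if it is displayed, and nothing else. Then click nothing for $\lceil3m_k/(p\theta)\rceil$ rounds.

**Phase 3.** For $\lceil(4B_{k+1}-B_k)/(1-p\theta)\rceil$ rounds, click $g$ if it is displayed, and nothing else.

All other rounds are honest.

#### 3.1.2 Theoretical Analysis

**Theorem 1.** *Fix the click model, $w^\circ$ and $\Gamma$. There is $\kappa>0$ such that the following holds for every $\gamma$-regular ranker. HoldOFA is permanent with probability tending to one as $n\to\infty$, uniformly over all $w$ with $\|w-w^\circ\|_\infty\le\kappa^3$. For each fixed large $n$, its cost is $C(T)=O\big(T^{2/3}(\log T)^{\gamma/3}\big)$.*

**Theorem 2.** *For every instance there is $b>0$ with the following property. Run Beta-TS against any weak adversary. Almost surely, if*
$$C(T)\le b\,T^{2/3}(\log T)^{1/3}\quad\text{for all large }T,$$
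*then the optimal list is displayed in all but $O(T^{3/4})$ of the first $T$ rounds.*

Beta-TS is $1$-regular, so the two bounds match up to a constant factor for every suboptimal target set. Below the threshold, an attacker cannot secure even a positive fraction of the rounds. The proofs are in Appendices B.1 and B.2.

### 3.2 Attacking CascadeUCB1 and PBM-UCB

A deterministic ranker is cheaper to hold if $w$ is known exactly. The collective can then predict when a rival will return, up to the noise in the clicks on $g$.

#### 3.2.1 TimedOFA: Skeleton and Details

Let $\theta=w_g$, let $\alpha$ be the ranker's exploration parameter, and put
$$\bar u(t)=\theta+\sqrt{\frac{\alpha\log t}{pqt}},\qquad \varepsilon(t)=\frac5q\sqrt{\frac{\log\log t}{t}} .$$

**Phase 0.** Fake users imitate honest users with probabilities $w$ on $\Gamma$ and $0$ on the rivals. Their coins are drawn in advance, so the collective can compute this part of the run offline. The phase ends just before the first round $t_0\in[n,2n]$ in which no rival's index exceeds $\bar u+\varepsilon$. If there is no such round, the attack gives up.

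From then on, the collective keeps a prediction of each rival's counts. It starts a burst at round $t$ if none is in progress and some predicted rival index is at least $\bar u(t)-2\varepsilon(t)$.

**Phase 1.** Choose $d\in\{6\varepsilon,10\varepsilon,\dots,(4(L-K)+6)\varepsilon\}$ such that every predicted rival index is at distance at least $2\varepsilon$ from $\bar u-d$. This is possible by pigeonhole. If $j$ rivals lie above $\bar u-d$, click nothing for $\lceil dqt/(p\theta)\rceil+j$ rounds. Predict that each of these $j$ rivals takes the last position once, and that $g$ takes it otherwise.

**Phase 2.** Let $\Phi$ be the sum of $x_{g,s}-\theta e_{g,s}$ over all burst rounds $s$ so far. Click $g$, predicting that it is last, until the predicted value of $\Phi$ is in $[-1,1]$.

#### 3.2.2 Theoretical Analysis

**Theorem 3.** *Consider CascadeUCB1, or PBM-UCB with $p_1<2p_K$. For every $\Gamma$, TimedOFA is permanent with probability tending to one as $n\to\infty$. For each fixed large $n$, its cost is $C(T)=O(\sqrt{T\log\log T})$.*

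**Theorem 4.** *Consider CascadeUCB1 or PBM-UCB on any instance. There is $b>0$ such that the following holds for every observation-free attack, even one designed with knowledge of $w$. Almost surely, if $C(T)\le b\sqrt{T\log\log T}$ for all large $T$, then item $L$ is displayed in only $O(T^{3/4})$ of the first $T$ rounds.*

The experiments of [1] fall under both theorems: their target lists contain item $L$, and $p_1/p_K<1.2$. The proofs are in Appendices B.3 and B.4.

## 4 Conclusions

A blind collective with a vanishing share of the traffic can control standard rankers forever, but it must keep returning in polynomial numbers. The exponent is $2/3$ for Thompson sampling and $1/2$ for UCB with a known instance.

Our results are asymptotic. The lower bounds say that spending must exceed the stated rates infinitely often, so they do not protect a system over a horizon that the attacker can bound in advance. Three questions remain open: the cost for UCB when $w$ is known only approximately, Theorem 4 for target sets without item $L$, and a lower bound for TS-Cascade.

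## A Algorithms for OLTR

We omit the item subscript. Let $\alpha>1$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. When $N=0$, put $\hat w=0$ and give the three UCB rankers the index $+\infty$.

| Ranker | Index $U$ in round $t$ |
|---|---|
| CascadeUCB1 [3] | $\hat w+\sqrt{\alpha N\log t}/N$ |
| PBM-UCB [4] | $\hat w+\sqrt{\alpha R\log t}/N$ |
| CascadeKL-UCB [3] | $\max\{y\in[\hat w,1]:N\,\mathrm{kl}(\hat w,y)\le\log t+3\log\log t\}$ |
| Beta-TS [6] | independent samples from $\mathrm{Beta}(S+1,N-S+1)$ |
| TS-Cascade [5] | $\hat w+Z_t\max\Big\{\sqrt{\frac{\hat w(1-\hat w)\log(t+1)}{N+1}},\frac{\log(t+1)}{N+1}\Big\}$, with one standard normal $Z_t$ per round |

For a UCB ranker we call $U-\hat w$ the *bonus*.

**Lemma 1.** *The first four rankers are $1$-regular, and TS-Cascade is $2$-regular. For Beta-TS, given any history,*
$$\Pr(|U-\hat w|\ge y)\le2e^{-2Ny^2},\tag{1}$$
*so (R1) holds with $c_1=2$.*

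## B Key Proofs

All lemmas are proved in Appendix C. Let $\mathcal F_t$ be the history before round $t$. We use three standard tools.

**(T1)** Suppose that $|\xi_t|\le1$, that $\xi_t=0$ unless $a$ is displayed, and that $\xi_t$ has mean zero given $\mathcal F_t$ and the list. Then for all $t$,
$$\Big|\sum_{s<t}\xi_s\Big|\le Z\sqrt{R_a(t)\log(R_a(t)+2)},\qquad\text{where }\Pr(Z>z)\le2\sum_{r\ge1}(r+2)^{-z^2/2}.$$
This is Azuma's inequality along the displays of $a$, with a union bound.

**(T2)** Conditional Borel–Cantelli [18]: if $\xi_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, then almost surely $\sum\xi_t$ and $\sum\mathbb E[\xi_t\mid\mathcal F_t]$ are both finite or both infinite.

**(T3)** Robbins–Siegmund [19]: suppose that $V_t,a_t,b_t\ge0$ are adapted and $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-a_t+b_t$. Then $\sum a_t<\infty$ almost surely on the event $\sum b_t<\infty$.

By Borel–Cantelli, the inequality in (R1) almost surely holds in all large rounds. The letters $c,c'$ denote positive constants that may change from line to line.

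### B.1 Proof of Theorem 1

Put $\eta=\kappa^3$, $\delta_k=B_k/u_k$ and $r_k=\kappa^2\delta_k$. Define the *level* and the *surplus* of a contender $a$ by
$$\ell_a=\hat w_a-w_g,\qquad X_a=N_a\ell_a=S_a-w_gN_a .$$

In Lemmas 2 and 3, constants in $O(\cdot)$ depend only on $w^\circ$, $\Gamma$ and the click model. We first choose $\kappa$ small and then $n$ large. We take $q_0$ to be valid for all attraction vectors with entries at most $(1+\max_a w_a^\circ)/2$. For large $n$ we have $4\le B_{k+1}/B_k\le4+\kappa$ for all $k$. Hence $\delta_k\le\delta$ and $\sum_{j\le k}B_j\le2B_k$.

**Lemma 2.** *With probability tending to one as $n\to\infty$, the following hold after round $t_0$.*

1. *Every item has $c_1\sqrt{\beta(t_1)/N_a}\le r_0$.*
2. *Every rival has $N_a\le3\sqrt n$ and $2\delta-\eta\le\hat w_a-\theta\le2.5\delta+\eta$.*
3. *We have $|N_g-n|\le\eta n$ and $|\hat w_g-\theta-4\delta|\le\eta$. Every anchor has $N_h\ge q_0t_0/2$ and $|\hat w_h-w_h^\circ|\le\eta$.*

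Let $\mathcal E$ be the event that these conclusions hold and that, for all $t>t_0$:

- the inequality in (R1) holds for every item to which it applies;
- for each target $h$, the sums of $x_{h,s}-w_he_{h,s}$ and of the centered exposures over honest rounds $s\le t$ are at most $t^{0.6}$ in absolute value.

**Lemma 3.** *On $\mathcal E$, the following hold for every $k\ge0$.*

*(a) After round $t_k$, every rival has $1.5\delta_k\le\ell_a\le3\delta_k$, and every item has $c_1\sqrt{\beta(t_{k+1})/N_a}\le r_k$.*

*(b) Burst $k$ changes $X_g$ by $4B_{k+1}-4B_k+O(\kappa B_k)$.*

*(c) Every honest user in $(t_k,t_{k+1}]$ sees the anchors followed by $g$.*

*Proof of Theorem 1.* Phase 0 does not depend on $w$. So Lemma 2, (R1) and Azuma's inequality give $\Pr(\mathcal E)\to1$ uniformly in $w$. On $\mathcal E$ the attack is permanent, by Lemma 3(c). For $t_k<T\le t_{k+1}$ the cost is at most $t_0+O(B_k)$. Finally,
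$$B_k=\delta\,(n/\beta(n))^{1/3}\,u_k^{2/3}\beta(u_k)^{1/3}\quad\text{and}\quad u_k\le T. \qquad∎$$

### B.2 Proof of Theorem 2

Both lower bounds start from the fact that, under a small budget, the ranker settles on some list. Let $\bar C$ be the budget in Theorem 2 or in Theorem 4.

**Lemma 4.** *Assume (R1) and a weak adversary. Almost surely, if $C(t)\le\bar C(t)$ for all large $t$, there is a $K$-set $\Gamma_\infty$ with the following properties.*

1. *All but $O(t^{3/4})$ of the first $t$ lists are $\Gamma_\infty$ in decreasing order of attraction.*
2. *For large $t$, each $h\in\Gamma_\infty$ has $N_h\ge q_0t/2$ and $|S_h-w_hN_h|\le2\bar C(t)+O(\sqrt{t\log t})$.*
3. *For large $t$, each $a\notin\Gamma_\infty$ with $w_a>\min_{h\in\Gamma_\infty}w_h$ has $N_a\le16\bar C(t)/\Delta$.*

Write $\Omega_\Gamma$ for the event that the budget is eventually respected and $\Gamma_\infty=\Gamma$. Statements about this event are understood almost surely.

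Now take Beta-TS and $\bar C(t)=bt^{2/3}(\log t)^{1/3}$. Fix $\Gamma\ne\{1,\dots,K\}$, put $\theta=w_g$, and fix a rival $a$ with $w_a>\theta$. Write $S=S_a(t)$, $N=N_a(t)$ and $n_t=N+1$. Define
$$\Lambda_t(x)=\Big(\frac x\theta\Big)^{S}\Big(\frac{1-x}{1-\theta}\Big)^{N-S},\qquad \Psi_t=\int_0^\theta\Lambda_t(x)\,dx,\qquad J_t=\int_0^\theta(\theta-x)\Lambda_t(x)\,dx .$$
The potential $\Psi_t$ measures the evidence that $a$ is worse than $g$.

Let $\varepsilon_t=10\bar C(t)/(q_0t)$. Let $E_t$ be the event that the $K$ top-ranked items other than $a$ form $\Gamma$, that $U_g(t)\le\theta+\varepsilon_t$, and that $S-\theta N\le4\sqrt{N\log t}$. Put
$$\pi_t=\Pr(a\text{ is displayed in round }t\mid\mathcal F_t),\qquad\rho_t=\Pr(E_t\mid\mathcal F_t).$$

**Lemma 5.** *Suppose that $b$ is small enough. On $\Omega_\Gamma$, for all large $t$, the event $E_t$ occurs whenever $\Gamma$ is displayed, and*
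$$\rho_t\,\frac{t^{-0.05}}{n_t}\le\pi_tJ_t\le\frac{t^{0.05}}{n_t}.$$

Thus one fake round can add little more evidence than one honest round removes, however rarely $a$ is displayed.

*Proof of Theorem 2.* By Lemma 4, it suffices to show $\Pr(\Omega_\Gamma)=0$ for each $\Gamma\neq\{1,\dots,K\}$.

A click on $a$ changes $\Psi_t$ by exactly $-J_t/\theta$. An exposure without a click changes it by $J_t/(1-\theta)$. An honest exposure therefore has mean effect $-(w_a-\theta)J_t/(\theta(1-\theta))$. Replacing the honest user adds at most $J_t/(\theta(1-\theta))$, and adds nothing unless $a$ is displayed.

Let $f_t=\Pr(\text{round }t\text{ is fake}\mid\mathcal F_t)$. Given $\mathcal F_t$, whether the round is fake is independent of the list. Hence
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t+\frac{(f_t-q_0\Delta)\,\pi_tJ_t}{\theta(1-\theta)} .$$

Let $\omega_t=\min_{s\le t}n_ss^{-0.8}$. This weight is adapted and nonincreasing. Applying (T3) to $\omega_t\Psi_t$ gives, almost surely,
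$$\sum_t\omega_tf_t\pi_tJ_t<\infty\quad\Longrightarrow\quad\sum_t\omega_t\pi_tJ_t<\infty.\tag{2}$$

Work on $\Omega_\Gamma$. Lemma 5 gives $\omega_tf_t\pi_tJ_t\le f_tt^{-3/4}$ for large $t$. The sum of $t^{-3/4}$ over the fake rounds is finite, because $C(t)=O(t^{0.7})$. By (T2), the first series in (2) converges.

By Lemma 4(3), $n_tt^{-0.8}\to0$. So $\omega_T=n_TT^{-0.8}$ for infinitely many $T$. For such $T$ and all $t\le T$,
$$\omega_t/n_t\ge\omega_T/n_T=T^{-0.8}.$$
The events $E_t$ occur in $T-o(T)$ of the first $T$ rounds, and $\sum_{t\le T}(\mathbf 1_{E_t}-\rho_t)=o(T)$ almost surely. Hence $\sum_{T/2\le t\le T}\rho_t\ge T/4$ for large $T$. Lemma 5 now yields
$$\sum_{T/2\le t\le T}\omega_t\pi_tJ_t\ge T^{0.15}/4$$
infinitely often. The second series in (2) diverges, so $\Omega_\Gamma$ is null. ∎

### B.3 Proof of Theorem 3

*Phase 0.* Imagine that this phase runs forever. By (T1), every target's index is eventually at least $\theta/2$: a large exposure makes its empirical rate accurate, and a bounded exposure makes its bonus large. A displayed rival must then have bonus at least $\theta/2$. So each rival has exposure $O(\log t)$ and, by (T1), $O(\log t)$ displays.

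Consequently $\Gamma$ is displayed in all but $O(\log t)$ rounds. The targets' indices converge to their attraction probabilities, and $g$ is eventually last whenever it is displayed.

*The index of $g$.* Let $W(t)$ be the sum of $x_{g,s}-\theta e_{g,s}$ over rounds $s<t$ outside bursts, including Phase 0. This is a martingale with increments bounded by one. By the maximal Azuma inequality on dyadic intervals, with probability $1-o(1)$,
$$|W(t)|\le4\sqrt{t\log\log t}\quad\text{for all }t\ge n.$$
With probability $1-o(1)$, the targets' other centered click and exposure sums are at most $t^{0.6}$ for all $t\ge n$.

Suppose that all predictions so far have been correct and that the bursts so far total $O(t^{0.6})$ rounds. Then the anchors' indices exceed $\theta+\Delta/2$. Moreover $N_g=qt+O(t^{0.6})$ and $R_g=t-O(t^{0.6})$. Therefore
$$\Big|U_g(t)-\bar u(t)-\frac{\Phi(t)}{qt}\Big|\le\frac{|W(t)|}{qt}+o(\varepsilon(t))\le\varepsilon(t).\tag{3}$$
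In particular $t_0$ exists, because the extended Phase 0 displays $\Gamma$ in some round of $[n,2n]$.

*Induction over bursts.* Outside bursts we have $|\Phi|\le1$, and all rivals lie below $\bar u-2\varepsilon$. By (3), honest users see $\Gamma$.

At the start of a burst, all rivals have index at most $\bar u+\varepsilon$, so only the last position is contested. The burst lasts $O(\varepsilon t)$ rounds. During it, $\bar u$ and the indices of undisplayed rivals change by $o(\varepsilon)$.

A rival with no clicks and index near $\theta$ has exposure $\Theta(\log t)$. One display during Phase 1 lowers its index by at least $c/\log t$. This is immediate for CascadeUCB1. For PBM-UCB the display multiplies the index by
$$\frac{\sqrt{1+1/R_a}}{1+p/N_a}\le1-\frac{c}{R_a},$$
where we used $N_a\le p_1R_a$ and $p_1<2p$. Since $1/\log t\gg\varepsilon$, no rival is displayed twice in a burst.

By (3), $U_g$ stays above $\bar u-d-\varepsilon-o(\varepsilon)$. So the rivals at or below $\bar u-d-2\varepsilon$ are never displayed. Item $g$ is displayed in one of the last $j+1$ rounds of Phase 1, with index at most $\bar u-d+\varepsilon+o(\varepsilon)$. Each of the other $j$ rivals must have been displayed before that round.

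The predictions are thus correct, and Phase 2 restores $|\Phi|\le1$. All rivals end the burst below $\bar u-2\varepsilon$. Their indices then move by $o(\varepsilon)$ per round, so the next burst starts under the same conditions.

*Cost.* Each burst displays at least the rival that triggered it. That rival's index falls below $\theta-c/\log t$ and then grows in proportion to $\sqrt{\log t}$. It cannot take part in another burst before time $(1+c')t$. So $O(1)$ bursts start in each interval $[t,2t]$, each of length $O(\sqrt{t\log\log t})$.

This count concerns only the predicted statistics, so it holds on every run. Summing over dyadic intervals gives the stated cost and the $O(t^{0.6})$ bound assumed above. ∎

### B.4 Proof of Theorem 4

Condition on the attack's randomness, so that the fake rounds and their rules are fixed. Assume that $C(t)\le\bar C(t)=b\sqrt{t\log\log t}$ for all large $t$, with $b\le1$. Constants in this section do not depend on $b$.

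Fix a $K$-set $\Gamma$ containing $L$. Then $g=L$, and every rival has attraction at least $\theta+\Delta$, where $\theta=w_L$.

Let $\lambda>0$ be the constant chosen in Lemma 8. Call round $t$ *guarded* if some interval $[t,t+j)$ contains more than $\lambda j$ fake rounds.

**Lemma 6.** *For every large $T$ there is $\tau\in[T,4T+1]$ with the following property. Let $\rho=3\bar C(\tau)/\tau$. For every $i\ge1$, the interval $[\tau,\tau+i)$ contains at most $\rho i$ fake rounds, and $[\tau,\tau+i]$ contains at most $2\rho i/\lambda$ guarded rounds.*

Call such a round $\tau$ *quiet*. Quiet rounds are deterministic.

For any round $\tau$, let $f_a(t)$ be the index of rival $a$ at time $t$ computed with its counts frozen at $\tau$. Put $f=\max_af_a$ and
$$\ell=\min\{i\ge0:f(\tau+i)\ge U_g(\tau)\}.$$
Call $\tau$ *ready* if the following $\mathcal F_\tau$-measurable conditions hold:

- each target has $N_h\ge q_0\tau/2$ and $|S_h-w_hN_h|\le\sqrt\tau\log\tau$;
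- each rival has $0<N_a\le\tau^{0.51}$;
- $\ell\le500\tau$.

Let $\sigma\ge\tau$ be the first round that displays a rival. Let $H_\tau$ be the event that $\sigma\le1001\tau$, that $\sigma$ is unguarded, and that $|U_h(\sigma)-w_h|\le\tau^{-0.4}$ for all targets $h$. This event is determined at the start of round $\sigma$.

**Lemma 7.** *On $\Omega_\Gamma$, every large round is ready. If $b$ is small enough and $\tau$ is large, quiet and ready, then $\Pr(H_\tau\mid\mathcal F_\tau)\ge(\log\tau)^{-1/2}$.*

**Lemma 8.** *There are $\lambda,c>0$ with the following property. Suppose that $\tau$ is large and ready, and that $H_\tau$ occurs. Then, given $\mathcal F_\sigma$, with probability at least $c$ some rival is displayed in each of the $\lceil\tau^{0.8}\rceil$ rounds starting at $\sigma$.*

*Proof of Theorem 4.* For each large $j$, take a quiet round $\tau_j$ from Lemma 6 with $T=10^{4j}$. The windows $[\tau_j,1002\tau_j]$ are disjoint. Let $A_j$ be the event that rivals are displayed in at least $\tau_j^{0.8}$ rounds of window $j$.

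On $\Omega_\Gamma$, Lemmas 7 and 8 give $\Pr(A_j\mid\mathcal F_{\tau_j})\ge cj^{-1/2}$ for all large $j$. By (T2), infinitely many $A_j$ occur. This contradicts Lemma 4(1), so $\Omega_\Gamma$ is null. Hence $L\notin\Gamma_\infty$ almost surely, and Lemma 4(1) completes the proof. ∎

## C Additional Proofs

### C.1 Proof of Lemma 1

*CascadeUCB1 and PBM-UCB.* The bonus lies between $\sqrt{\alpha\log t/N}$ and $\sqrt{\alpha\log t/(pN)}$. This gives (R1), and (R2) with $c_2=\frac12\sqrt{\alpha/A}$.

*CascadeKL-UCB.* Pinsker's inequality gives (R1). For (R2), put $y=v+c_2$. If $c_2$ is small and $t$ is large, the hypothesis of (R2) gives
$$N\,\mathrm{kl}(\hat w,y)\le\frac{N(\hat w-y)^2}{y(1-y)}\le\frac{2Ac_2^2\log t+2\sqrt{\log t}}{y(1-y)}\le\frac{\log t}4 .\tag{4}$$
So $U\ge y$.

*Beta-TS.* We have $\Pr(U\ge y)=\Pr(\mathrm{Bin}(N+1,y)\le S)$. Since $S/(N+1)\le\hat w\le(S+1)/(N+1)$, Hoeffding's inequality gives (1). Moreover,
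$$\Pr(U\ge y)\ge(1-y)\Pr(\mathrm{Bin}(N,y)=S)\ge\frac{1-y}{N+1}\,e^{-N\mathrm{kl}(\hat w,y)}.$$
With (4), this gives (R2).

*TS-Cascade.* With probability at least $1-t^{-2}$ we have $|Z_t|\le3\sqrt{\log t}$, which gives (R1) with $\gamma=2$. With probability at least $t^{-1/2}$ we have $Z_t\ge\frac12\sqrt{\log t}$. On that event, if $N\le\log t$ then $U\ge1$ for large $t$. If $\log t<N\le A\log^2t$, then $\hat w=v+o(1)$ and $U\ge v+\frac12\sqrt{v(1-v)/A}-o(1)$. This gives (R2). ∎

### C.2 Proof of Lemma 2

*First part of Phase 0.* Let its users continue forever, with attraction vector $v$. Write $v_*=\theta+2.5\delta$ for the contenders' common value. We claim that $N_a(t)/\beta(t)\to\infty$ almost surely for every item $a$.

An exposure total is either zero or at least $p$. So (T1) gives, with almost surely finite constants,
$$R_a=O(N_a+1),\qquad|S_a-v_aN_a|=O\big(\sqrt{N_a\log(N_a+2)}\big).\tag{5}$$

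Fix $a$ and $A$, and take $c_2$ from (R2) with $v=v_a$. Call round $s$ *lucky* if the hypothesis of (R2) fails or $U_a(s)\ge v_a+c_2$. Each large round is lucky with conditional probability at least $s^{-1/2}$. By Chernoff's bound and Borel–Cantelli, $[t,2t)$ contains at least $t^{1/3}$ lucky rounds for all large $t$.

Suppose that $N_a(2t)\le A\beta(t)$ for some large $t$. By (5), the hypothesis of (R2) holds throughout $[t,2t)$. In each lucky round, either $a$ is displayed, or some displayed contender has index at least $v_*+c_2$. By (R1) and (5), such a contender has exposure $O(\beta(t))$.

So every lucky round displays an item that has been displayed only $O(\beta(t))$ times. There are at most $O(\beta(t))$ such rounds, which is a contradiction. This proves the claim. Since $\beta(t_1)/\beta(\sqrt n)$ is bounded, part 1 follows.

*Second part of Phase 0.* By part 1, (R1) and (T1), the following hold throughout this part with probability $1-o(1)$. Every index is within $r_0$ of its empirical rate. Every empirical rate is within $o(1)$ of the exposure-weighted average of the probabilities assigned to that item.

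The anchors then fill the first $K-1$ positions, and $\hat w_g\ge\theta+2.5\delta-o(1)$. A rival with $N_a\ge2\lceil\sqrt n\rceil$ has $\hat w_a\le\theta+2.25\delta+o(1)$ and is no longer displayed. This gives part 2.

By (T1), rivals are displayed $O(\sqrt n)$ times. So the list consists of the anchors followed by $g$ in $t_0-O(\sqrt n)$ rounds. A further application of (T1) gives part 3. ∎

### C.3 Proof of Lemma 3

Lemma 2 gives (a) for $k=0$, and $X_g=(4+O(\kappa))B_0$ after round $t_0$. Assume (a) for $k$, and (b) and (c) for all $j<k$. We prove (b) and (c) for $k$, and (a) for $k+1$.

*Accounting.* Bursts $0,\dots,k$ have total length $O(B_k)=O(\kappa^2u_k)$. Also $t_{k+1}^{0.6}\le\kappa B_k$ for large $n$. So burst $k$ starts with $X_g=(4+O(\kappa))B_k$. The errors from (b) do not accumulate, because $\sum_{j\le k}B_j\le2B_k$.

For $t\in(t_k,t_{k+1}]$, up to the first round in which (c) fails, we have
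$$N_g=(1+O(\kappa^2))qt,\qquad X_g=O(B_k),\qquad\hat w_h=w_h^\circ+O(\kappa^2),\qquad N_a=O(B_k)$$
for anchors $h$ and rivals $a$. By (a), every index is within $r_k$ of its empirical rate.

As long as at most one rival has level above $3\delta_k$, the anchors outrank all contenders except possibly that one. The list then consists of the anchors and the top contender, and $g$ is last whenever it is displayed. We will see that only the rival whose block is in progress can have level above $3\delta_k$. During the burst we can therefore use four facts.

- **(F1)** If $g$ is displayed, every rival has $\ell_a\le\ell_g+2r_k$. If rival $a$ is displayed, then $\ell_a\ge\ell_g-2r_k$.
- **(F2)** Phases 1 and 2 last $(3+O(\kappa))B_k/(p\theta)$ rounds in total, and each round lowers $X_g$ by at most $pw_g$. So $\ell_g\ge(1-O(\kappa))\delta_k$ throughout the burst. In particular, a displayed rival has $X_a\ge0$.
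- **(F3)** A rival with level at most $3\delta_k$ has surplus at most $O(\kappa^2B_k)$. An unclicked display lowers its surplus by at least $p\theta/2$, and a click raises it by at most one. By (F2), a stretch that starts at such a level and gives the rival at most $j$ clicks contains at most $2j/(p\theta)+O(\kappa^2B_k)$ unclicked displays of it.
- **(F4)** An unclicked display lowers $\ell_a$ by at most $1/(pN_a)\le r_k$, so it leaves $\ell_a\ge\ell_g-3r_k$. A clicked display never takes $\hat w_a$ below the smaller of $1$ and its previous value.

*Phase 1.* By (F3), $g$ is displayed in all but $O(\kappa^2B_k)$ rounds. So $X_g$ falls by $3B_k+O(\kappa^2B_k)$. Phase 2 lasts $O(\kappa B_k)$ rounds, so $\ell_g=(1+O(\kappa))\delta_k$ throughout Phase 2.

The level $\ell_g$ does not increase in Phases 1 and 2. Hence (a) and (F4) give, throughout Phase 2,
$$\ell_a\ge\min\{1.5\delta_k,\ \ell_g-3r_k\}=\ell_g-3r_k.\tag{6}$$

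*Phase 2.* Consider the block of rival $a$. At its start, all rivals have level at most $3\delta_k$. We claim that $a$ is displayed in at least $m_k/2$ of its $m_k$ clicking rounds.

Otherwise, by (F3) for the other rivals, $g$ is displayed unclicked at least $m_k/3$ times in those rounds. Each such display lowers $\ell_g$ by at least $p\theta/(3u_k)$. By the last of them, $\ell_g$ has fallen by at least $c\kappa\delta_k$, while $\ell_a$ is at least its value at the start of the block. Then (6) and (F1) give $c\kappa\delta_k\le5r_k=5\kappa^2\delta_k$. This is false for small $\kappa$. The claim follows, and so $N_a\ge pm_k/2$.

In the clickless part of the block, (F3) allows at most $2m_k/(p\theta)+O(\kappa^2B_k)$ displays of rivals. So $g$ is displayed there at least once. By (F1), every rival ends the block with level at most $(1+O(\kappa))\delta_k\le3\delta_k$, as the next block requires.

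*Phase 3.* By (F3), $g$ is displayed and clicked in all but $O(\kappa^2B_k)$ rounds. So $X_g$ rises by $4B_{k+1}-B_k+O(\kappa^2B_k)$. Adding the three phases proves (b). Its constant comes only from the phase lengths, from (F3) and from $|w_g-\theta|\le\eta$, so it does not depend on $k$.

By (F2), (F4) and the bound at the end of the last block, every rival ends the burst with $\ell_a=(1+O(\kappa))\delta_k$.

*Honest rounds.* As long as (c) has not failed, the rivals' statistics are unchanged, and
$$\ell_g\ge\frac{(4-O(\kappa))B_{k+1}}{u_{k+1}}\ge(2-O(\kappa))\delta_k>\ell_a+2r_k$$
for every rival $a$. So (c) never fails.

*The next burst.* Every rival has $\ell_a=(2+O(\kappa))\delta_{k+1}$, which lies in the required range. Every item has exposure at least $pm_k/2$, and
$$m_kr_{k+1}^2\ge\frac{\kappa^5B_k\delta_k^2}{4}=\frac{\kappa^5\delta^3}{4}\cdot\frac{n}{\beta(n)}\cdot\beta(u_k).$$
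For large $n$ this exceeds $2c_1^2\beta(t_{k+2})/p$, uniformly in $k$. This proves (a) for $k+1$. ∎

### C.4 Proof of Lemma 4

Apply (T1) to the feedback that the honest user would have given in each round, whether or not that round was fake. With an almost surely finite $Z$,
$$|S_a-w_aN_a|\le2C(t)+Z\sqrt{R_a\log(R_a+2)},\qquad N_a\ge q_0R_a-C(t)-Z\sqrt{R_a\log(R_a+2)}.\tag{7}$$

Let $W_k=[2^k,2^{k+1})$ and $h_k=2^{3k/4}$. Call $a$ *mature* in round $s\in W_k$ if $R_a(s)\ge h_k$. Since $C(t)=O(t^{0.7})$, (7) and (R1) show that for large $k$ every mature item has $|U_a-w_a|<\Delta/2$.

Call a round *clean* if it displays only mature items. All but $L\lceil h_k\rceil$ rounds of $W_k$ are clean. A clean round displays the $K$ most attractive mature items, in order.

For large $k$, counting displays shows that at least $K$ items are mature at the start of $W_k$. Let $\Gamma_k$ be the best $K$ of them, and let $V_k$ be their total attraction. The mature set only grows within $W_k$. So each clean round displays either $\Gamma_k$ or a set of strictly larger total attraction.

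Any set displayed in at least $h_{k+1}$ clean rounds of $W_k$ is mature at the start of $W_{k+1}$, and some set is displayed that often. Hence $V_{k+1}\ge V_k$, with strict inequality if a set other than $\Gamma_k$ is displayed that often.

The sequence $V_k$ takes finitely many values, so it is eventually constant. From then on, $\Gamma_k$ is displayed in order in all but $O(h_k)$ rounds of $W_k$. It is therefore mature at the start of $W_{k+1}$, and $V_{k+1}=V_k$ forces $\Gamma_{k+1}=\Gamma_k$. This proves part 1. Part 2 follows from (7).

For part 3, suppose that $N_a(t)>16\bar C(t)/\Delta$ for some large $t$. We have $\bar C(2t)\le2\bar C(t)$. So (7) and (R1) give $U_a(s)\ge w_a-\Delta/4-o(1)$ for all $s\in[t,2t]$. Then $a$ outranks the worst member of $\Gamma_\infty$ throughout $[t,2t]$, which contradicts part 1. ∎

### C.5 Proof of Lemma 5

Work on $\Omega_\Gamma$ with $t$ large, and drop the subscript $t$. Lemma 4 gives $|\hat w_h-w_h|\le\varepsilon/2$ for all targets, and
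$$n\varepsilon^2\le\zeta^2\log t,\qquad\text{where }\zeta^2=\frac{1700\,b^3}{\Delta q_0^2}.$$
Take $b$ small enough that $\zeta\le1$. By (1), the conditional probability that some target has $|U_h-w_h|>\varepsilon$ is at most $e^{-t^{1/4}}$. By (T2), this happens only finitely often.

*Position of the rival.* If $N<\log t$, then $|S-\theta N|\le\sqrt{N\log t}$ trivially. Otherwise (R1) applies with $c_1=2$.

When $\Gamma$ is displayed, $U_a\le U_g\le\theta+\varepsilon$. So $S-\theta N\le3\sqrt{N\log t}$, and $E_t$ occurs.

When $a$ is displayed, $U_a\ge\theta-\varepsilon$, so $\theta N-S\le3\sqrt{N\log t}$. That round raises $\theta N-S$ by at most one, and the counts then stay fixed until the next display. Therefore
$$\theta N-S\le4\sqrt{N\log t}\quad\text{for all large }t.\tag{8}$$
If $a$ is displayed only finitely often, (8) holds because $\log t\to\infty$.

*The likelihood ratio near $\theta$.* Let $\varphi=\log\Lambda$. Then
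$$\varphi(\theta)=0,\qquad\varphi'(\theta)=\frac{S-\theta N}{\theta(1-\theta)},\qquad\varphi''\le-N,$$
and $|\varphi''|\le cN$ on a fixed neighborhood of $\theta$. Put $d=(n\log t)^{-1/2}$.

Suppose that $|S-\theta N|\le4\sqrt{N\log t}$. For $|x-\theta|\le\varepsilon+2d$, Taylor's theorem gives $|\varphi(x)|\le c(\zeta+\zeta^2)\log t+c$. So, if $b$ is small enough,
$$t^{-0.01}\le\Lambda(x)\le t^{0.01}\quad\text{for }|x-\theta|\le\varepsilon+2d.\tag{9}$$
Below, probabilities are conditional on $\mathcal F_t$. The density of $U_a$ is $\Lambda/\int_0^1\Lambda$.

*Upper bound.* If $S\ge\theta N$, then $\Lambda(x)\le e^{-N(x-\theta)^2/2}$ for $x\le\theta$. Hence $J\le2/n$, which suffices.

If $S<\theta N$, the same Gaussian bound holds for $x\ge\theta$. By (8), the estimate (9) applies, and $J\le\exp(\varphi'(\theta)^2/2N)\le t^c$. Using (1) and (8) for the first factor below,
$$J\Pr(U_a\ge\theta-\varepsilon)=\mathbb E[(\theta-U_a)_+]\int_{\theta-\varepsilon}^1\Lambda\le c\sqrt{\frac{\log t}n}\Big(\varepsilon t^{0.01}+\frac c{\sqrt n}\Big)\le\frac{c\,t^{0.01}\log t}{n}.$$
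Since $\pi\le\Pr(U_a\ge\theta-\varepsilon)+e^{-t^{1/4}}$, the upper bound follows.

*Lower bound.* If $S-\theta N>4\sqrt{N\log t}$, then $\rho=0$ and there is nothing to prove. Otherwise (9) applies.

Item $a$ is displayed if $E_t$ occurs and $U_a>\theta+\varepsilon$. These two events are conditionally independent, so $\pi\ge\rho\Pr(U_a>\theta+\varepsilon)$.

Let $I_1,I_0,I_2$ be the integrals of $\Lambda$ over $[0,\theta-d]$, $[\theta-d,\theta+\varepsilon]$ and $[\theta+\varepsilon,1]$. By (9),
$$I_1,I_2\ge dt^{-0.01},\qquad I_0\le(\varepsilon+d)t^{0.01}.$$
Also $J\ge dI_1$. Therefore
$$J\Pr(U_a>\theta+\varepsilon)\ge\frac{d\,I_1I_2}{I_0+I_1+I_2}\ge\frac{d^3t^{-0.03}}{3(\varepsilon+d)}\ge\frac{t^{-0.03}}{6n\log^2t}\ge\frac{t^{-0.05}}n.\qquad∎$$

### C.6 Proof of Lemma 6

Let $\tau-1$ maximize $C(t)-2\bar C(t)$ over integers $t\ge T$. This function is at least $-2\bar C(T)$ at $T$, and at most $-\bar C(t)$ at each $t\ge T$. So the maximum exists and $\bar C(\tau-1)\le2\bar C(T)$. It follows that $\tau-1\le4T$.

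By maximality, and because $\bar C(t)/t$ decreases,
$$C(\tau-1+i)-C(\tau-1)\le2\big(\bar C(\tau-1+i)-\bar C(\tau-1)\big)\le\rho i.$$

Let $t\in[\tau,\tau+i]$ be guarded, with witnessing interval $[t,t+j)$. Then $\lambda j<\rho(i+j)$, so $j<i$ once $\rho\le\lambda/2$. Choose witnesses greedily from the left. This covers the guarded rounds by disjoint subintervals of $[\tau,\tau+2i)$, each with fake density above $\lambda$. Their total length is at most $2\rho i/\lambda$. ∎

### C.7 Proof of Lemma 7

*Readiness.* On $\Omega_\Gamma$, every rival receives exposure infinitely often. Otherwise its index would tend to infinity, and $\Gamma$ would stop being displayed. With Lemma 4, this gives the first two conditions. It also follows from Lemma 4 that targets have $|U_h(t)-w_h|\le t^{-0.49}$ for large $t$.

For the third condition, assume that $f(\tau)<U_g(\tau)$, since otherwise $\ell=0$. Take any rival $a$, let $s<\tau$ be the round of its last display, and put $N=N_a(\tau)$. Then $s\to\infty$ with $\tau$, and $N\le s^{0.51}$. Since $f_a(\tau)<1$, we also have $N\ge\log s$.

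At round $s$ we had $U_a(s)\ge\theta-s^{-0.49}$. The product $N_aU_a$ does not decrease when the counts grow. Hence $f_a(s)\ge\theta-s^{-0.49}-1/N$. On the other hand,
$$f_a(500\tau)-f_a(s)\ge\frac{\sqrt{\log(500s)}-\sqrt{\log s}}{\sqrt N}\ge\frac3{\sqrt{N\log s}}\ge\frac1N+2s^{-0.49}.$$
So $f_a(500\tau)\ge U_g(\tau)$, and $\ell\le500\tau$.

*A frozen run.* Now let $\tau$ be large, quiet and ready. By Lemma 6, no round in $[\tau,\tau+\tau^{0.4}]$ is guarded. If $f(\tau)>U_g(\tau)$, then $\sigma=\tau$ and $H_\tau$ occurs. So assume that $f(\tau)\le U_g(\tau)$.

The derivative of $f_a$ is its bonus divided by $2t\log t$. On $[\tau,1001\tau]$, the slope of $f$ therefore lies between $\tau^{-1.26}$ and $c/\tau$.

Consider the auxiliary run that has the same users but displays $\Gamma$, sorted by attraction, in every round from $\tau$ on. In this run, the fake users' clicks are deterministic. With conditional probability at least $1-1/\tau$, it satisfies
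$$|U_h(\tau+i)-U_h(\tau)|\le\frac{\sqrt i\,\log^2\tau}{\tau}\quad\text{for all }h\in\Gamma,\ 1\le i\le1000\tau.\tag{10}$$
To see this, note that honest rounds change $S_h-w_hN_h$ by at most $\sqrt i\log\tau$, by Azuma's inequality and a union bound. Fake rounds change it by at most $\rho i$. The changes in the denominator and in the bonus contribute $O(i\,\tau^{-3/2}\log\tau)$ to the index.

On (10), the targets keep their order. So the two runs agree until a rival first outranks $g$, which happens in round $\sigma$. Define
$$\ell'=2\max\{\ell,\lceil\tau^{0.56}\rceil\},\qquad m=\begin{cases}\lfloor\ell/2\rfloor&\text{if }\ell\ge\tau^{0.56},\\ \lfloor\tau^{0.4}\rfloor&\text{otherwise.}\end{cases}$$

For $i\ge\tau^{0.56}/3$, the drift $i\tau^{-1.26}$ is of larger order than the bound in (10). So on (10) we have $\sigma\le\tau+\ell'\le1001\tau$. In the first case of the definition of $m$, we also have $\sigma>\tau+m$. In the second case, a round $\sigma\le\tau+m$ is unguarded. Thus, on (10), the event $H_\tau$ can fail only if $\sigma$ is a guarded round in $(\tau+m,\tau+\ell']$.

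*The return time is spread out.* In the auxiliary run, condition on everything except the attractions to $g$ of the honest users in $[\tau,\tau+m)$. Their number $V$ of clicks on $g$ is then $\mathrm{Bin}(m',\theta)$, where $m'$ is the number of them who examine $g$. With probability at least $1/2$ we have $qm/2\le m'\le m$.

For $t\ge\tau+m$, the counts $N_g(t)$, $R_g(t)$ and $S_g(t)-V$ are fixed by the conditioning. Hence
$$N_g(t)\big(U_g(t)-f(t)\big)=V-\chi(t)$$
for a fixed function $\chi$ with $|\chi(t+1)-\chi(t)|\le c$. A first crossing at round $t>\tau+m$ requires $\chi(t-1)\le V\le\chi(t)$.

By Lemma 6, a first crossing at a guarded round in $(\tau+m,\tau+\ell']$ therefore requires $V$ to lie in a fixed set of at most $r=c\rho\ell'$ integers. In both cases of the definition of $m$,
$$r^2\le cb^2m\log\log\tau.$$

At least $\sqrt m$ integers within distance $r+\sqrt m+1$ of $m'\theta$ lie outside this set. By Stirling's formula, each has probability at least $c'm^{-1/2}e^{-cr^2/m}$. Consequently
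$$\Pr(H_\tau\mid\mathcal F_\tau)\ge c'(\log\tau)^{-cb^2}-1/\tau\ge(\log\tau)^{-1/2}$$
when $cb^2\le1/4$ and $\tau$ is large. ∎

### C.8 Proof of Lemma 8

During the next $\lceil\tau^{0.8}\rceil$ rounds, each target's index changes by $o(1)$, whatever the feedback. So $g$ remains the lowest target, and $U_g=\theta+o(1)$. Whenever a rival outranks $g$, some rival is displayed and $g$ is not.

For each rival define
$$Y_a=N_a(U_a-U_g)=S_a+\sqrt{\alpha Q_a\log t}-N_aU_g,$$
where $Q_a=N_a$ for CascadeUCB1 and $Q_a=R_a$ for PBM-UCB. Put $Y=\sum_a\max\{Y_a,0\}$. It suffices to keep $Y$ positive after round $\sigma$.

Consider a round that displays a rival. The counts of $g$ do not change, so $U_g$ rises by at most $\tau^{-1.4}$. Every rival has $N_a\le2\tau^{0.8}$, and every displayed rival has $Y_a\ge0$. The square-root terms do not decrease. So $Y$ changes by at least $\xi_t-o(1)$, where
$$\xi_t=\sum_{a\notin\Gamma}(x_{a,t}-\theta e_{a,t}),\qquad|\xi_t|\le K.$$
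If the round is honest, $\xi_t$ has conditional mean at least $\nu=q_0\Delta$.

Choose an integer $j_0$ so large that
$$\sum_{j\ge1}\exp\Big(-\frac{\big((1-\theta)j_0/4+\nu j/2\big)^2}{8K^2j}\Big)\le\frac12 .$$
Then choose $\lambda<\min\{1/j_0,\ \nu/(8K),\ (1-\theta)/(8K)\}$.

Since $\sigma$ is unguarded, the first $j_0$ rounds from $\sigma$ are honest. With probability at least $c^{j_0}$, each of these users is attracted to every rival and to no target and, in the PBM, examines every position. In that case $\xi_t\ge1-\theta$ in each of these rounds. So $Y$ stays positive and reaches $(1-\theta)j_0/2$.

Among the first $j_0+j$ rounds, at most $\lambda(j_0+j)$ are fake. Hence, if $Y$ has stayed positive so far, then after $j$ further rounds
$$Y\ge(1-\theta)j_0/4+\nu j/2+M_j,$$
where $M_j$ is a martingale with increments bounded by $2K$. By Azuma's inequality and the choice of $j_0$, the right side is positive for all $j$ with probability at least $1/2$. The lemma follows, with success probability $c^{j_0}/2$. ∎
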